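\documentclass[12pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\ka}{\kappa}
\newcommand{\La}{\Lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\X}{\mathcal{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Synchronization Thresholds with Memristors]{Spatial Synchronization Thresholds for Diffusive Hindmarsh-Rose Equations with Slowly Forgetting Memristors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much voltage diffusion makes the global attractor of the memristive Hindmarsh-Rose equations spatially constant when the forgetting rate $k_2$ of the memristor is small. Let $\La$ be the spectral gap of the diffusion operator. For any fixed values of the other parameters, $\La\ge Ck_2^{-2/3}$ is sufficient on all bounded Lipschitz domains of dimension at most three, and $\La\ge C_\Omega k_2^{-1/2}$ is sufficient on a given domain $\Omega$. For a nonempty open set of parameters, which includes positive memductances, the exponent $1/2$ is optimal on every domain, and the exponent $2/3$ is optimal for a bound that is uniform over domains in dimension two or three. For the same parameters, the threshold for $m$ fully coupled point neurons has the exact order $\min\{m^{1/4}k_2^{-1/2},k_2^{-2/3}\}$.
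\end{abstract}

\maketitle

\section{\textbf{Introduction}}

The neuron model of Hindmarsh and Rose \cite{HR} (1984) produces spiking and bursting with three polynomial differential equations. The memristor of Chua \cite{Chua} (1971) is a conductor whose conductance depends on the flux, that is, on the time integral of the voltage. You \cite{Y1} (2022) combined the two with diffusion of the membrane potential and studied the global attractor of the system
\begin{equation}\label{sys}
\begin{split}
u_t&=\eta\Delta u+au^2-bu^3+v-w+J_e-k_1\varphi(\rho)u,\\
v_t&=\alpha-\beta u^2-v,\\
w_t&=q(u-u_e)-rw,\\
\rho_t&=u-k_2\rho,
\end{split}
\end{equation}
with memductance $\varphi(\rho)=c+\gamma\rho+\delta\rho^2$. Here $x$ ranges over a bounded Lipschitz domain $\Omega\subset\R^n$, $n\le3$, and $u$ satisfies the homogeneous Neumann condition. The parameters $c,\gamma,u_e$ are real and all others are positive. The flux $\rho$ does not diffuse. It forgets its past at the rate $k_2$, and $k_2=0$ is the ideal device of Chua.

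In this work we ask the following question. \emph{When the memory is long, how much diffusion is needed for the cell to behave as a single point?} Precisely, we want the global attractor to consist of functions that are constant in $x$, so that the usual ODE model captures all permanent regimes. The same question can be asked for a network of $m\ge2$ point neurons, where $x\in\{1,\dots,m\}$ and $\eta\Delta u$ is replaced by $P\sum_y(u(y)-u(x))$.

We measure the diffusion by its spectral gap $\La$. For a domain, $\La=\eta\mu_1$, where $\mu_1$ is the first positive Neumann eigenvalue. For a network, $\La=mP$. Let $\La_*$ be the threshold above which the attractor is spatially constant. We shall prove that, as $k_2\to0$,
\begin{equation}\label{laws}
\begin{aligned}
\La_*&\asymp k_2^{-1/2}&&\text{on each fixed domain},\\
\sup\nolimits_{\Omega}\La_*&\asymp k_2^{-2/3}&&\text{over all domains in $\R^2$, or in $\R^3$},\\
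\La_*&\asymp\min\{m^{1/4}k_2^{-1/2},\,k_2^{-2/3}\}&&\text{for networks, uniformly in $m$}.
\end{aligned}
\end{equation}
The upper bounds hold for all values of the other parameters. The lower bounds require an open condition (H), which asks for a suitable periodic orbit of the ODE with $k_2=0$. We verify (H) in three parameter regions. One is given by inequalities together with a smallness condition on the input current, one has $\varphi>0$, and in one the periodic orbit is stable for the ODE.

Spatial synchronization by large diffusion goes back to Conway, Hoff and Smoller \cite{CHS} and to Hale \cite{Hale}, for systems in which all components diffuse. For classical neuron networks, strong coupling of the voltages alone is known to suffice \cite{STN}. For the quadratic memristor, You \cite{Y2} proved synchronization of a network in which the flux also diffuses and is coupled. For the bounded memductance $\tanh\rho$, You and Tu \cite{YT} proved synchronization under a nonlinear coupling, and Tian \cite{Tian} proved recovery of the state of a FitzHugh-Nagumo network by voltage nudging. These three papers compare different neurons or solutions, and they give sufficient conditions containing high negative powers of the forgetting rate. We know of no earlier result that determines the dependence of a threshold on this rate.

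Our main tool is a balance law for a total charge. It is a leaky and spatially extended form of the flux-charge method for memristor circuits of Corinto and Forti \cite{CF}. The exponent $1/2$ comes from a diffusive instability of periodic firing. Such instabilities are known in other systems, cf.\ \cite{GS}, and so are high-frequency instabilities caused by a self-activating nondiffusive component \cite{MKS}. In \eqref{sys} every nondiffusive component is damped, and the growth rate appears at second order in the inverse diffusion. The exponent $2/3$ comes from states in which one small compartment keeps a large flux. They resemble the solitary states of coupled phase oscillators \cite{Jar}. We realize them on dumbbell domains, following the idea of reduction to compartments in \cite{HV,Mor}.

Section 2 gives the formulation, and Section 3 the uniform estimates and the charge balance. The upper bounds are proved in Section 4. Sections 5 and 6 treat the two obstructions to synchronization. In Section 7 we prove the main result \eqref{laws} and verify (H).

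\section{\textbf{Formulation and Preliminaries}}

Let $\Omega$ be either a domain as above or the set $\{1,\dots,m\}$, with Lebesgue or counting measure normalized to total mass one. We write $\|\cdot\|$ and $\ip{\cdot,\cdot}$ for the $L^2$ norm and inner product, and $\wt f=f-\int_\Omega f$. Put $E=L^2(\Omega,\R^4)$ and $\X=L^\infty(\Omega,\R^4)$.

Throughout, $\ka=k_2\in(0,1]$. The parameters other than $\ka,\eta,P$ are fixed. \emph{Constants $C,C_0,C_1,\dots$ and those implied by $O(\cdot)$ depend only on the fixed parameters, and not on $\ka$, $\La$ or $\Omega$.} Constants with other dependences carry a prime. We write
\[
\phi(\rho)=k_1\varphi(\rho)=d(\rho-\rho_c)^2+\phi_c,\qquad d=k_1\delta,\qquad \rho_c=-\gamma/(2\delta).
\]

Let $L=-\eta\Delta$ with the Neumann condition for a domain, and $Lf=mP\wt f$ for a network. With $g=(u,v,w,\rho)$ and $\mathbf e=(1,0,0,0)$, both problems take the form
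\begin{equation}\label{ev}
g_t=-(Lu)\,\mathbf e+F_\ka(g).
\end{equation}
The operator $L$ is self-adjoint and nonnegative, its kernel consists of the constants, and its first positive eigenvalue is $\La$. The semigroup $e^{-tL}$ is order preserving, and $\|e^{-tL}\|_{L^2\to L^\infty}\le C'(1+t^{-3/4})$, see \cite[Section 2.4]{Dav}. In particular, for $t>0$ it is compact and norm continuous on $L^\infty$, and $D(L)\subset L^\infty$. Let $N$ be the best constant in the second of the inequalities
\begin{equation}\label{N}
\La\|\wt f\|\le\|Lf\|,\qquad \La\|\wt f\|_{L^\infty}\le N^{1/2}\|Lf\|,\qquad f\in D(L).
\end{equation}
Then $1\le N<\infty$, $N$ depends only on $\Omega$, and $N\le m$ for a network.

We shall use the covariance formula
\begin{equation}\label{cov}
\ip{\wt f_1,\wt f_2}=\frac12\iint\big(f_1(x)-f_1(y)\big)\big(f_2(x)-f_2(y)\big)\,dx\,dy.
\end{equation}
It gives $\|\wt{G(f)}\|\le\operatorname{Lip}(G)\|\wt f\|$. If $G_1,G_2$ are nondecreasing $C^1$ functions and $f\in D(L)$, then \eqref{cov} and integration by parts give
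\begin{equation}\label{mono}
\ip{\wt{G_1(f)},\wt{G_2(f)}}\ge0,\qquad \ip{Lf,\wt{G_1(f)}}\ge0.
\end{equation}

For $g^0\in\X$, the contraction principle gives a unique local bounded mild solution $g(t)=S(t)g^0$ of \eqref{ev}, which depends on $g^0\in\X$ in a $C^1$ manner. Since $u_t+Lu$ is bounded, $u_t$ and $Lu$ are locally square integrable for $t>0$ with values in $L^2$. This justifies the energy identities below.

\begin{definition}
The attractor $\A$ is the union of all complete trajectories of \eqref{ev} that are bounded in $\X$. It is \emph{synchronized} if $\wt g=0$ for all $g\in\A$. For given $\Omega$ and $\ka$, the \emph{threshold} is
\[
\La_*=\sup\{\La>0:\A\text{ is not synchronized}\},\qquad\sup\emptyset=0.
\]
\end{definition}

A bar will denote the time average over a periodic orbit. A periodic orbit is hyperbolic if the trivial Floquet multiplier is simple and no other multiplier has modulus one. Put
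\[
p(u)=2(\beta-a)u^2+3bu^3 .
\]
The lower bounds use the following condition, which is open in the fixed parameters.

\medskip
\noindent\textbf{(H)} \emph{The ODE $g'=F_0(g)$ in $\R^4$ has a hyperbolic periodic orbit $g^*$ on which}
\[
\Gamma_0:=\ol{p(u)}\ne0,\qquad\Gamma_1:=\ol{p(u)\phi'(\rho)}>0.
\]

To verify (H) we use a classical form of the averaging theorem, cf.\ \cite{SVM}.

\begin{lemma}\label{avg}
Consider a smooth finite-dimensional system
\[
x'=G_1(x,\sigma)+O(\ve),\qquad\sigma'=\ve G_2(x,\sigma)+O(\ve^2).
\]
Suppose that $x'=G_1(x,\sigma)$ has a smooth family of hyperbolic periodic orbits for $\sigma$ near $\sigma_0$, and that $\sigma_0$ is a hyperbolic equilibrium of $\sigma'=\ol{G_2}(\sigma)$. Then for small $\ve>0$ the system has a hyperbolic periodic orbit within $O(\ve)$ of the orbit at $\sigma_0$. It is attracting if that orbit and the equilibrium are both attracting.
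\end{lemma}

\begin{proof}
Center a cross-section at the unperturbed orbits, whose periods are $T(\sigma)$. The return map is
\[
(x,\sigma)\mapsto\big(\Pi(x,\sigma)+O(\ve),\ \sigma+\ve[T(\sigma)\ol{G_2}(\sigma)+O(|x|+\ve)]\big),\qquad\Pi(0,\sigma)=0.
\]
Divide the second fixed point equation by $\ve$ and apply the implicit function theorem. The multipliers are those of $D_x\Pi$, up to $o(1)$, and the numbers $1+\ve T\lambda+o(\ve)$, where $\lambda$ is an eigenvalue of $D\ol{G_2}(\sigma_0)$.
\end{proof}

\section{\textbf{Uniform Estimates and Charge Balance}}

The flux need not stay bounded as $\ka\to0$. We show that the other components do, and that the product $(\rho-\rho_c)u$ stays bounded in $L^2$. The first proof uses contracting rectangles as in \cite{RS}.

\begin{lemma}\label{bound}
Every solution with data in $\X$ is global. Its components $u,v,w$ are bounded for $t\ge0$ in terms of their initial sup norms and the fixed parameters only. Moreover $|u|,|v|,|w|\le C$ and $|\rho|\le C/\ka$ for large $t$, uniformly on bounded sets of data.
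\end{lemma}

\begin{proof}
Let $y(t)=y_0+y_1e^{-\lambda t}$, where $\lambda=\frac18\min\{1,r\}$ and $y_1\ge0$. If $y_0$ is a large constant, then
\begin{gather*}
(2\beta y^2)'+2\beta y^2\ge\alpha+\beta y^2,\qquad(2qy/r)'+2qy\ge q(y+|u_e|),\\
y'\ge ay^2-by^3+2\beta y^2+2qy/r+J_e+|\phi_c|y.
\end{gather*}
Choose $y_1$ so that $|u|\le y$, $|v|\le2\beta y^2$ and $|w|\le2qy/r$ at $t=0$. Replace $u$ by its truncation at $\pm y(t)$ in the equations for $v$ and $w$. The first line shows that the bounds on $v,w$ persist. Since $\phi\ge\phi_c$, the second line and scalar comparison give $|u|\le y$. Thus the truncation is inactive. The bound on $\rho$ follows from its linear equation.
\end{proof}

\begin{lemma}\label{energy}
Let $z=\rho-\rho_c$ and $\mathcal E=\|L^{1/2}u\|^2+d\|zu\|^2$. Suppose that $|u|,|v|,|w|\le M$ for $t\ge t_0$. Then $\mathcal E(t)\le C'$ for $t\ge t_0+1$, and $\mathcal E(t)\le C'(1+\mathcal E(t_0))$ for $t\ge t_0$. Here $C'$ depends only on $M$ and the fixed parameters.
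\end{lemma}

\begin{proof}
We have $u_t+Lu+dz^2u=G$ with $|G|\le C'$. Testing with $u$ gives $\int_t^{t+1}\mathcal E\le C'$. Since $z_t=u-\ka\rho_c-\ka z$,
\[
\mathcal E'=2\ip{G-u_t,u_t}+2d\ip{zu,z_tu}\le\tfrac12\|G\|^2+C'\|zu\|\le C'+\mathcal E.
\]
Apply the uniform Gronwall lemma for $t\ge t_0+1$, and the usual one on $[t_0,t_0+1]$.
\end{proof}

The existence of the attractor is the subject of \cite{Y1}. We include a proof for bounded data, because the argument there uses compactness of the embedding $L^4(\Omega)\subset L^2(\Omega)$, which does not hold.

\begin{proposition}\label{attr}
The set $\A$ is bounded in $\X$ and compact in $E$. It attracts every bounded subset of $\X$ in the norm of $E$.
\end{proposition}

\begin{proof}
Lemma \ref{bound} gives an absorbing ball of $\X$, which is closed in $E$. On bounded subsets of $\X$ the map $F_\ka$ is Lipschitz in the norm of $E$, and hence so is $S(t)$. For a domain, Lemma \ref{energy} bounds $u$ and $u^2$ in $H^1$ for large $t$. By variation of constants, $g(t)$ is then exponentially close to a bounded subset of $H^1(\Omega,\R^4)$. Rellich's theorem gives asymptotic compactness, which is automatic for a network. A dissipative, asymptotically compact semiflow has a global attractor, and this is the union of its bounded complete trajectories \cite{SY}.
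\end{proof}

No trajectory is lost by the use of $\X$. A complete strong solution that is bounded in $E$ satisfies $(\partial_t+L+1)|u|\le C+|v|+|w|$ weakly. The $L^2\to L^\infty$ estimate for $e^{-tL}$ then bounds $u$, and therefore $v,w,\rho$, in $L^\infty$.

We now introduce the charge. Put $J=J_e+\alpha+qu_e/r$ and
\[
h(u)=J+(a-\beta)u^2-bu^3,\qquad\Phi(\rho)=\int_0^\rho\Big(\phi(\tau)+\frac qr\Big)d\tau,\qquad\Psi(\rho)=\rho\,\Phi'(\rho).
\]
Note that $p(u)=-uh'(u)$.

\begin{lemma}\label{charge}
If $\rho(t_0)\in D(L)$ for some $t_0>0$, then for $t\ge t_0$ the function
\[
Q=u+v-w/r+L\rho+\Phi(\rho)
\]
satisfies
\begin{equation}\label{Q}
Q_t+\ka\big(L\rho+\Psi(\rho)\big)=h(u).
\end{equation}
\end{lemma}

\begin{proof}
The flux equation shows that $\rho$ is absolutely continuous with values in $D(L)$. Add the identities $(u+v-w/r)_t=-Lu-\Phi'(\rho)u+h(u)$, $(L\rho)_t=Lu-\ka L\rho$ and $\Phi(\rho)_t=\Phi'(\rho)u-\ka\Psi(\rho)$.
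\end{proof}

The source in \eqref{Q} contains neither the diffusion nor the flux. This gains a factor $\La$ over the direct use of $\rho_t=u-\ka\rho$.

\section{\textbf{Spatial Synchronization by Large Diffusion}}

The result of this section needs no condition on the fixed parameters.

\begin{theorem}\label{upper}
There are constants $C_0$ and $C$ with the following property. If
\begin{equation}\label{suff}
\La\ge C_0\min\{\ka^{-2/3},\,N^{1/4}\ka^{-1/2}\},
\end{equation}
then for every bounded set $B\subset\X$ there is $C'$, depending on $B,\ka,L$, such that all solutions starting in $B$ satisfy
\[
\|\wt g(t)\|\le C'e^{-\ka t/C},\qquad t\ge0.
\]
In particular $\A$ is synchronized.
\end{theorem}

\begin{proof}
Let $C_0\ge1$ be large, and put $\vartheta=\min\{\La^{-3},N\La^{-4}\}$. By \eqref{suff}, $\La\ge C_0$ and $\vartheta\le C_0^{-3}\ka^2$. By Lemmas \ref{bound} and \ref{energy}, there is $t_0=t_0(B)>0$ such that
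\begin{equation}\label{ab}
|u|,|v|,|w|\le C,\qquad\|zu\|\le C\qquad(t\ge t_0).
\end{equation}
Put $Y^2=\|\wt u\|^2+\|\wt v\|^2+\|\wt w\|^2$. In Steps 1--3 we assume $\rho(t_0)\in D(L)$.

\medskip
Step 1. We estimate the charge. The quadratics $\Phi'$ and $\Psi'$ have leading coefficients $d$ and $3d$. Hence there is a constant $K$ such that
\[
0\le\Phi'+K\le2(\Psi'+K)\le8(\Phi'+K)\quad\text{on }\R.
\]
Define
\[
A_1=L\rho+\wt{\Phi(\rho)}+K\wt\rho,\qquad A_2=L\rho+\wt{\Psi(\rho)}+K\wt\rho.
\]
Each of $A_1$ and $2A_2-A_1$ is the sum of $L\rho$ and a nondecreasing function of $\rho$ with its mean removed. So \eqref{mono} gives
\[
2\ip{A_1,A_2}\ge\|A_1\|^2\ge\|L\rho\|^2+\|\wt{\Phi(\rho)}+K\wt\rho\|^2.
\]
Together with \eqref{cov} and \eqref{N}, this yields
\begin{equation}\label{rho}
\|A_2\|\le5\|A_1\|,\qquad\|\wt\rho\|\le\La^{-1}\|A_1\|,\qquad\|\wt\rho\|_{L^\infty}\le N^{1/2}\La^{-1}\|A_1\|.
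\end{equation}
By the definition of $Q$ and by \eqref{Q},
\begin{equation}\label{QA}
\|\wt Q-A_1\|\le C(Y+\La^{-1}\|A_1\|),\qquad\|\wt Q_t+\ka A_2\|\le C(Y+\ka\La^{-1}\|A_1\|).
\end{equation}
Since $\La$ is large and $\ka\le1$, we obtain
\begin{equation}\label{slow}
\begin{split}
\frac d{dt}\|\wt Q\|^2&\le-\ka(1-C\La^{-1})\|A_1\|^2+CY\|A_1\|+CY^2\\
&\le-\frac\ka2\|A_1\|^2+\frac{C_1}\ka Y^2.
\end{split}
\end{equation}

\medskip
Step 2. We estimate $Y$. Let the subscripts $x,y$ denote values at two points, labelled so that $|z_x|\ge|z_y|$. The symmetric quantity $D=(z_x^2u_x-z_y^2u_y)(u_x-u_y)$ satisfies
\begin{align*}
D&=(z_xu_x-z_yu_y)^2-u_xu_y(z_x-z_y)^2\ge-C(\rho_x-\rho_y)^2,\\
D&=z_y^2(u_x-u_y)^2+(z_x^2-z_y^2)u_x(u_x-u_y)\ge-4\|\wt\rho\|_{L^\infty}|z_xu_x|\,|u_x-u_y|.
\end{align*}
By \eqref{cov} and \eqref{ab}, it follows that
\[
-\ip{z^2u,\wt u}\le C\min\{\|\wt\rho\|^2,\ \|\wt\rho\|_{L^\infty}\|\wt u\|\}.
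\]
Test the $u$-equation with $2\La^{-1}\wt u$. By \eqref{rho} and Young's inequality,
\[
\La^{-1}\frac d{dt}\|\wt u\|^2+\|\wt u\|^2\le C\La^{-1}Y^2+C\vartheta\|A_1\|^2.
\]
The equations for $v$ and $w$ give
\[
\frac d{dt}\big(\|\wt v\|^2+r^{-1}\|\wt w\|^2\big)+\|\wt v\|^2+\|\wt w\|^2\le C_2\|\wt u\|^2.
\]
Thus $Z=(C_2+1)\La^{-1}\|\wt u\|^2+\|\wt v\|^2+r^{-1}\|\wt w\|^2$ satisfies
\begin{equation}\label{fast}
Z'+\tfrac12Y^2\le C\vartheta\|A_1\|^2.
\end{equation}

\medskip
Step 3. Let $\mathcal V=\|\wt Q\|^2+2(C_1+1)\ka^{-1}Z$. By \eqref{rho} and \eqref{QA},
\[
\mathcal V\le C(\|A_1\|^2+\ka^{-1}Y^2),\qquad\|\wt g\|^2\le C\La\mathcal V.
\]
For $C_0$ large enough, \eqref{slow} and \eqref{fast} imply
\begin{equation}\label{Lyap}
\mathcal V'\le-\Big(\frac\ka2-\frac{C\vartheta}\ka\Big)\|A_1\|^2-\frac{Y^2}\ka\le-\frac\ka C\,\mathcal V.
\end{equation}

\medskip
Step 4. For general data put $\hat\rho(t)=\rho(t)-e^{-\ka(t-t_0)}\rho(t_0)$, so that $\hat\rho(t_0)=0\in D(L)$. Then $(u,v,w,\hat\rho)$ solves \eqref{ev} with the extra source $(\phi(\hat\rho)-\phi(\rho))u$ in the $u$-equation. The same source appears in \eqref{Q}, and its sup norm is at most $C'e^{-\ka t}$. The bounds \eqref{ab} hold with $\hat\rho$ in place of $\rho$ after a time $t_1$ that is uniform on $B$. Steps 1--3 now give
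\[
\mathcal V'\le-\frac\ka C\,\mathcal V+C'e^{-\ka t}\mathcal V^{1/2},\qquad t\ge t_1.
\]
Also $\mathcal V(t_1)\le C'$, because $Q(t_0)$ and $Q_t+\ka Q$ are bounded uniformly on $B$. Gronwall's inequality proves the decay estimate. Taking for $B$ the invariant set $\A$ proves the last assertion.
\end{proof}

\section{\textbf{Diffusive Instability of Periodic Firing}}

Assume (H). For $\ka\le\ka_0$, with $\ka_0$ small, $g^*$ continues smoothly to a periodic solution $g^*_\ka=(u,v,w,\rho)$ of $g'=F_\ka(g)$, with period $T=T(\ka)$. It is a spatially constant solution of \eqref{ev}. On an eigenfunction of $L$ with eigenvalue $\lambda$, the linearized system is
\begin{equation}\label{lin}
\begin{gathered}
U'=(k-\lambda)U+V-W-\phi'(\rho)uR,\qquad k=2au-3bu^2-\phi(\rho),\\
V'=-2\beta uU-V,\qquad W'=qU-rW,\qquad R'=U-\ka R.
\end{gathered}
\end{equation}

\begin{lemma}\label{Floq}
For $\ka\le\ka_0$ and $\lambda\ge C$, the system \eqref{lin} has a real Floquet exponent
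\begin{equation}\label{nu}
\nu(\lambda)=-\ka+\Gamma_1\lambda^{-2}+O(\ka\lambda^{-1}+\lambda^{-3}).
\end{equation}
\end{lemma}

\begin{proof}
We seek a solution $(U,V,W)=R\,(y_1,y_2,y_3)$ with $T$-periodic $y_i$ and $R'=(y_1-\ka)R$. The equations become
\begin{gather*}
y_1'+\lambda y_1=-\phi'(\rho)u+(k+\ka-y_1)y_1+y_2-y_3,\\
y_2'+(1-\ka+y_1)y_2=-2\beta uy_1,\qquad y_3'+(r-\ka+y_1)y_3=qy_1.
\end{gather*}
Let $r_0=\frac14\min\{1,r\}$ and $\ka_0\le r_0$. For a continuous periodic $y_1$ with $|y_1|\le r_0$, the last two equations have unique periodic solutions. These are Lipschitz functions of $y_1$ in the sup norm and vanish for $y_1=0$. The inverse of $\partial_t+\lambda$ on periodic functions has norm $1/\lambda$. So for large $\lambda$ the first equation is solved by contraction, and $y_i=O(\lambda^{-1})$. Since $\phi'(\rho)u$ has a bounded derivative, one integration by parts gives
\[
y_1=-\lambda^{-1}\phi'(\rho)u+O(\lambda^{-2}).
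\]
The linearized charge $\Theta=U+V-W/r+(\lambda+\Phi'(\rho))R$ satisfies
\[
\Theta'=h'(u)U-\ka(\lambda+\Psi'(\rho))R.
\]
The ratio $\Theta/R=\lambda+O(1)$ is periodic and positive. Hence the Floquet exponent of this solution is the time average of
\[
\frac{\Theta'}\Theta=\frac{h'(u)y_1-\ka(\lambda+O(1))}{\lambda+O(1)}=\frac{p(u)\phi'(\rho)}{\lambda^2}-\ka+O(\ka\lambda^{-1}+\lambda^{-3}).
\]
The average of $p(u)\phi'(\rho)$ over $g_\ka^*$ is $\Gamma_1+O(\ka)$, which proves \eqref{nu}.
\end{proof}

\begin{theorem}\label{instab}
Assume \textup{(H)} and let $\ka\le\ka_0$. There is a constant $C_3$ with the following property. If $L$ has $j\ge1$ eigenvalues, counted with multiplicity, in the interval
\begin{equation}\label{band}
C_3\le\lambda\le\sqrt{\Gamma_1/\ka}-C_3,
\end{equation}
then $g^*_\ka$ is unstable for \eqref{ev}, $\A$ is not synchronized, and the Hausdorff dimension of $\A$ in $E$ is at least $j$.
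\end{theorem}

\begin{proof}
Let $\lambda_c=\sqrt{\Gamma_1/\ka}$. For $C\le\lambda\le\lambda_c$, formula \eqref{nu} gives
\[
\lambda^3\nu(\lambda)\ge\Gamma_1\lambda(\lambda_c-\lambda)/\lambda_c-C\ge\tfrac12\Gamma_1\min\{\lambda,\lambda_c-\lambda\}-C.
\]
So $\nu>0$ on the interval \eqref{band} if $C_3$ is large.

Let $\mathcal M$ be the derivative of $S(T):\X\to\X$ at the fixed point $g^*_\ka(0)$. By Duhamel's formula and the properties of $e^{-tL}$, the operator sending the data of the linearized equation to $U(t)$ is compact and norm continuous in $t>0$. Integrating the other three equations, we see that $\mathcal M$ is a compact perturbation of $\operatorname{diag}(0,e^{-T},e^{-rT},e^{-\ka T})$. Its spectrum outside the closed unit disc therefore consists of finitely many eigenvalues of finite multiplicity. By Lemma \ref{Floq}, the corresponding spectral subspace contains $j$ independent functions of mean zero.

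The strong unstable manifold theorem \cite[Section 5]{HPS} gives a local $C^1$ manifold tangent to this subspace, each point of which has a backward orbit converging to $g_\ka^*(0)$. This manifold lies in $\A$, contains nonconstant functions, and has dimension at least $j$.
\end{proof}

By Weyl's law, for any fixed domain and any fixed $\eta$, however large, condition (H) thus forces the dimension of $\A$ to grow at least like $\ka^{-n/4}$ as $\ka\to0$.

\section{\textbf{Solitary States in Networks and Dumbbell Domains}}

We continue to assume (H). Consider two compartments of masses $1-s$ and $s$, where $0<s<1$. Their states $g_i=(u_i,v_i,w_i,\rho_i)\in\R^4$ satisfy
\begin{equation}\label{two}
\begin{split}
g_0'&=F_\ka(g_0)+s\La(u_1-u_0)\mathbf e+\mathcal R_0,\\
g_1'&=F_\ka(g_1)+(1-s)\La(u_0-u_1)\mathbf e+\mathcal R_1.
\end{split}
\end{equation}
The remainders $\mathcal R_i$ are included for the application to domains. The flux gap that we shall sustain has the signed size
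\[
H=\frac{\ka\La^2}{d\,\Gamma_0}.
\]
Fix a compact neighborhood $\mathcal K\subset\R^4$ of the orbit $g^*$. Let $M$ be the bound of Lemma \ref{bound} on $u,v,w$ for data whose first three components are those of a point of $\mathcal K$.

An \emph{admissible family} assigns to each $(g^0,R^0)\in\mathcal K\times[-3|H|,3|H|]$ a pair of $C^1$ curves on $[0,\infty)$ that satisfy \eqref{two}, with
\[
g_0(0)=g^0,\qquad g_1(0)=g^0+(0,0,0,R^0),\qquad|u_i|,|v_i|,|w_i|\le2M.
\]
The curves are required to be jointly continuous in $(t,g^0,R^0)$.

\begin{lemma}\label{solit}
There is a constant $C_4$ with the following property. Suppose that
\begin{equation}\label{range}
C_4\,\ka^{-1/2}\le\La\le C_4^{-1}\min\{\ka^{-2/3},\,s^{-1/4}\ka^{-1/2}\}.
\end{equation}
If the remainders of an admissible family are uniformly small enough, depending on $\ka$ and $\La$, then some member satisfies $|\rho_1(t)-\rho_0(t)|\ge|H|/3$ for all $t\ge0$.
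\end{lemma}

\begin{proof}
Let $\ve>0$ be small, depending only on the fixed parameters. The implied constants below do not depend on $\ve$. Put $\sigma=H^2/\La$. If $C_4$ is large in terms of $\ve$, then \eqref{range} gives
\begin{equation}\label{small}
\max\{\ka,\ \La^{-1},\ |H|^{-1},\ \sigma,\ sH^2\}\le\ve^2.
\end{equation}
We take the $\mathcal R_i$ so small that they are absorbed in all error terms below. Write $(U,V,W,R)=g_1-g_0$.

By Floquet theory, points near the orbit can be written as $g^*(\theta)+\Xi(\theta)\xi$. Here $\Xi$ is a real matrix with twice the period of $g^*$, and $\xi=(\xi_+,\xi_-)$ are the unstable and stable coordinates. One of them may be absent. We follow $\theta\in\R$ continuously along $g_0(t)$. In Steps 1 and 2 we work on an interval $[0,t_1]$ on which
\begin{equation}\label{boot}
|\xi_\pm|\le2\ve,\qquad|R|\le4|H|.
\end{equation}

\medskip
Step 1. We have $U'+\La U=O(H^2)$ and $U(0)=V(0)=W(0)=0$. Hence $U=O(\sigma)$, and then $V,W=O(\sigma)$. Since
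\[
\phi(\rho_1)u_1-\phi(\rho_0)u_0=\phi(\rho_1)U+\big(dR^2+\phi'(\rho_0)R\big)u_0,
\]
the equation for $U$ improves to
\begin{equation}\label{U}
U'+\La U=-dR^2u_0+O(|H|+\sigma H^2)=-dR^2u_0+O(\ve^2H^2).
\end{equation}
Moreover $s\La U=O(sH^2)$, so that $g_0'=F_0(g_0)+O(\ve^2)$. In Floquet coordinates this reads
\begin{equation}\label{xi}
\theta'=1+O(\ve),\qquad\xi_\pm'=B_\pm\xi_\pm+O(\ve^2).
\end{equation}
The norms are chosen so that the constant matrices $B_+$ and $-B_-$ have positive definite symmetric parts.

\medskip
Step 2. Consider the charge difference with a small correction,
\[
\Theta=U+V-W/r+\La R+\Phi(\rho_1)-\Phi(\rho_0)+\La^{-1}h'(u_0)U.
\]
The computation of Lemma \ref{charge}, followed by \eqref{U}, gives
\begin{align*}
\Theta'&=h(u_1)-h(u_0)-\ka\big(\La R+\Psi(\rho_1)-\Psi(\rho_0)\big)+\La^{-1}\big(h'(u_0)U\big)'\\
&=\La^{-1}h'(u_0)(U'+\La U)-\ka\La R+O(\sigma^2+\sigma\La^{-1}+\ka|H|^3)\\
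&=d\La^{-1}p(u_0)R^2-\ka\La R+O(\ve^2\sigma).
\end{align*}
Here we used $\ka=d\Gamma_0H\La^{-2}$, which implies $\ka|H|^3=O(\sigma^2)$. Thus $y=\Theta/(\La H)$ satisfies
\[
y=R/H+O(\ve^2),\qquad y'=\ka\big[\Gamma_0^{-1}p(u_0)y^2-y+O(\ve^2)\big].
\]
Let $u^*$ be the first component of $g^*$, and let
\[
\chi(\theta)=\int_0^\theta\big(\Gamma_0^{-1}p(u^*(\tau))-1\big)\,d\tau.
\]
This function is periodic by the definition of $\Gamma_0$. By \eqref{xi}, the variable $\zeta=y-\ka\chi(\theta)y^2$ satisfies
\begin{equation}\label{zeta}
\zeta=R/H+O(\ve^2),\qquad\zeta'=\ka\big[\zeta^2-\zeta+O(\ve)\big].
\end{equation}

\medskip
Step 3. We apply the retraction argument of Wa\.zewski \cite[Chapter X]{Har} to
\[
\mathcal B=\{(\xi_+,\zeta):|\xi_+|\le\ve,\ \tfrac12\le\zeta\le2\}.
\]
Take initial data with $\theta=0$ and $\xi_-=0$. At $t=0$ we then have
\[
\La H\zeta=\La R^0+\Phi(\rho_0+R^0)-\Phi(\rho_0).
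\]
The derivative of the right side with respect to $R^0$ is at least $3\La/4$. Hence each point of $\mathcal B$ determines continuously a datum $(g^0,R^0)$ with $|R^0|<3|H|$.

As long as $(\xi_+,\zeta)\in\mathcal B$, equations \eqref{xi} and \eqref{zeta} give $|\xi_-|\le\ve$ and $|R|\le3|H|$. So \eqref{boot} holds up to and slightly beyond any first exit from $\mathcal B$. On the face $|\xi_+|=\ve$ we have $|\xi_+|'>0$. On the face $\zeta=\frac12$ we have $\zeta'<0$, and on the face $\zeta=2$ we have $\zeta'>0$. A trajectory therefore leaves $\mathcal B$ as soon as it meets $\partial\mathcal B$, and the exit time is continuous wherever it is finite.

If all trajectories left, the exit point would define a retraction of the topological ball $\mathcal B$ onto its boundary, which is impossible. So one trajectory stays in $\mathcal B$ for all time. Along it, $R/H\ge\frac12-O(\ve^2)\ge\frac13$.
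\end{proof}

\begin{theorem}\label{lower}
Assume \textup{(H)}. In each of the following cases, \eqref{ev} has a bounded solution with $\inf_{t\ge0}\|\wt\rho(t)\|>0$, and $\A$ is not synchronized.

\textup{(i)} $\Omega$ is a network of $m$ neurons and \eqref{range} holds with $s=1/m$.

\textup{(ii)} $n\in\{2,3\}$, $C_4\ka^{-1/2}\le\La\le C_4^{-1}\ka^{-2/3}$, $\Omega\subset\R^n$ is a suitable Lipschitz domain depending on $\ka$ and $\La$, and $\eta=\La/\mu_1(\Omega)$.
\end{theorem}

\begin{proof}
By Proposition \ref{attr}, it suffices to find the solution. In case (i), solutions in which $m-1$ neurons coincide satisfy \eqref{two} with $\mathcal R_i=0$, and Lemma \ref{solit} applies.

In case (ii), put $s=\ka^{2/3}$, so that \eqref{range} holds. Let $\Omega$ consist of two separated coaxial cubes $D_0,D_1$ of volumes $1-s$ and $s$, joined along their axis by a straight neck of radius $\ell$. We let $\ell\to0$ with $\ka$ and $\La$ fixed. Primed constants below do not depend on $\ell$.

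\medskip
Step 1. A test function that is constant on each cube and affine along the neck shows that $\mu_1\to0$. Hence $\eta\to\infty$. Let $\psi$ be a normalized eigenfunction for $\mu_1$. By Poincar\'e's inequality, its distance in $L^2(D_i)$ from a bounded constant tends to zero. Prolong the neck by a fixed length into $D_0$. Integration along the axis gives
\[
\int_{\text{neck}}\psi^2\le C'\int_{\text{prolongation}}\psi^2+C'\|\nabla\psi\|^2\longrightarrow0.
\]
The conditions $\int\psi=0$ and $\int\psi^2=1$ now determine the two limiting constants up to sign. With the appropriate sign, the functions
\[
\pi_0=1-\sqrt{\tfrac s{1-s}}\,\psi,\qquad\pi_1=1+\sqrt{\tfrac{1-s}s}\,\psi
\]
satisfy
\begin{equation}\label{pi}
\big\|\pi_i-|D_i|^{-1}\mathbf 1_{D_i}\big\|\longrightarrow0.
\end{equation}
They also satisfy the exact identities
\[
\ip{1,\pi_i}=1,\qquad-L\pi_0=s\La(\pi_1-\pi_0),\qquad-L\pi_1=(1-s)\La(\pi_0-\pi_1).
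\]
So for any solution $g$ of \eqref{ev}, the vectors $g_i=\int g\,\pi_i$ satisfy \eqref{two} with
\[
\mathcal R_i=\int F_\ka(g)\,\pi_i-F_\ka(g_i).
\]

\medskip
Step 2. Given $(g^0,R^0)\in\mathcal K\times[-3|H|,3|H|]$, take the initial state
\[
g(0)=g^0+(0,0,0,R^0)\,\frac{\mathbf 1_{D_1}-\ip{\mathbf 1_{D_1},\pi_0}}{\ip{\mathbf 1_{D_1},\pi_1-\pi_0}}.
\]
The denominator and the norms $\|\pi_i\|_{L^1}$ tend to $1$. By Lemma \ref{bound}, $|g|\le C'$ for all time, and the curves $g_i$ form an admissible family for small $\ell$.

Since $u(0)$ is constant, Lemma \ref{energy} gives $\eta\|\nabla u(t)\|^2\le C'$ for all $t\ge0$. Thus $u(t)$ is within $C'\eta^{-1/2}$, in $L^2(D_i)$, of its mean over $D_i$. The components $v,w,\rho$ are initially constant on $D_i$, so variation of constants gives the same bound for them. Together with \eqref{pi}, this shows that $\mathcal R_i\to0$ uniformly in time and in the data.

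For small $\ell$, Lemma \ref{solit} therefore yields a solution with
\[
|H|/3\le|\ip{\rho(t),\pi_1-\pi_0}|\le\big(s(1-s)\big)^{-1/2}\|\wt\rho(t)\|,\qquad t\ge0.\qedhere
\]
\end{proof}

\section{\textbf{Sharp Thresholds and Parameter Regions}}

We can now prove the main result.

\begin{theorem}\label{main}
Assume \textup{(H)}. There are constants $\ka_1>0$ and $C$, depending only on the fixed parameters, such that the following hold for $0<k_2\le\ka_1$.

\textup{(i)} For every bounded Lipschitz domain $\Omega\subset\R^n$, $n\le3$,
\[
C^{-1}k_2^{-1/2}\le\La_*\le C\,N(\Omega)^{1/4}\,k_2^{-1/2}.
\]

\textup{(ii)} For $n=2$ and for $n=3$, with the supremum taken over all bounded Lipschitz domains in $\R^n$,
\[
C^{-1}k_2^{-2/3}\le\sup_\Omega\La_*\le Ck_2^{-2/3}.
\]

\textup{(iii)} For the network of $m\ge2$ neurons,
\[
C^{-1}\min\{m^{1/4}k_2^{-1/2},k_2^{-2/3}\}\le\La_*\le C\min\{m^{1/4}k_2^{-1/2},k_2^{-2/3}\}.
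\]
The upper bounds hold for all $k_2\in(0,1]$ without \textup{(H)}.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{upper}. Since $\La$ is an eigenvalue of $L$, Theorem \ref{instab} gives
\begin{equation}\label{half}
\La_*\ge\sqrt{\Gamma_1/\ka}-C_3\ge\tfrac12\sqrt{\Gamma_1/\ka}
\end{equation}
for small $\ka$ and every domain or network. This proves (i). Theorem \ref{lower}(ii) with $\La=C_4^{-1}\ka^{-2/3}$ proves (ii).

For (iii), let $\La_1=C_4^{-1}\min\{m^{1/4}\ka^{-1/2},\ka^{-2/3}\}$. If $\La_1\ge C_4\ka^{-1/2}$, then $\La_*\ge\La_1$ by Theorem \ref{lower}(i). Otherwise \eqref{half} gives $\La_*\ge\sqrt{\Gamma_1}\,\La_1/(2C_4)$.
\end{proof}

It remains to show that (H) occurs. In the first case below, the orbit is born where a line of equilibria undergoes a Hopf bifurcation without parameters, cf.\ \cite{FLA}.

\begin{theorem}\label{ex}
Condition \textup{(H)} holds in each of the following cases.

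\textup{(a)} $a\ne\beta$, $q>r^2$, $k_1\big(\gamma^2/(4\delta)-c\big)>r$, and $(J_e+\alpha+qu_e/r)/(\beta-a)$ is positive and sufficiently small, depending on the parameters other than $J_e$.

\textup{(b)} On a nonempty open set of parameters for which $\varphi>0$ on $\R$.

\textup{(c)} On a nonempty open set of parameters for which $g^*$ is attracting for the ODE.
\end{theorem}

\begin{proof}
Let $\hat v=v-\alpha$ and $I=r\big(u+v-w/r+\Phi(\rho)\big)+J_e+(1-r)\alpha$. In these variables the ODE $g'=F_0(g)$ is
\begin{equation}\label{ode}
\begin{gathered}
u'=au^2-bu^3+(1-r)\hat v-(r+\phi(\rho))u-r\Phi(\rho)+I,\\
\rho'=u,\qquad\hat v'=-\hat v-\beta u^2,\qquad I'=rh(u).
\end{gathered}
\end{equation}
In (b) and (c) the required properties are open, so one parameter value is enough. There $J$ can be given any real value by the choice of $u_e$.

\medskip
(a) The equation $\phi=-r$ has two simple roots. Let $\rho_*$ be the one at which $\phi_1=\phi'(\rho_*)$ has the sign of $\beta-a$. Put $\omega^2=r\Phi'(\rho_*)=q-r^2$ and write $J=\frac12(\beta-a)\ve^2$. Substitute
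\[
u=\ve U,\qquad\hat v=\ve^2V,\qquad I=r\Phi(\rho_*+\ve Y),\qquad\rho=\rho_*+\ve(X+Y).
\]
Up to terms $O(\ve^2)$, the system \eqref{ode} becomes
\begin{gather*}
U'=-\omega^2X+\ve\big[aU^2+(1-r)V-\phi_1(X+Y)U-r\phi_1(XY+\tfrac12X^2)\big],\\
X'=U-Y',\qquad Y'=\ve r(\beta-a)\omega^{-2}(\tfrac12-U^2),\qquad V'=-V-\beta U^2.
\end{gather*}
Put $U=A\cos\theta$ and $\omega X=A\sin\theta$. The fast variables are $(\theta,V)$ and the slow variables are $(A,Y)$. At $\ve=0$ the attracting periodic solution $V$ has period $\pi$ in $\theta$, so $\ol{UV}=0$. The averaged system is therefore
\[
A'=-\tfrac12\phi_1AY,\qquad Y'=\tfrac12r(\beta-a)\omega^{-2}(1-A^2).
\]
Since $\phi_1(\beta-a)>0$, the point $(1,0)$ is a saddle. Lemma \ref{avg} gives a hyperbolic periodic orbit with
\[
\Gamma_0=(\beta-a)\ve^2+O(\ve^3),\qquad\Gamma_1=\phi_1(\beta-a)\ve^2+O(\ve^3).
\]

\medskip
(b) Take $a=3$, $b=1$, $\beta=5$ and $q=1$. First replace $\phi(\rho)$ by a constant $\sigma$. With $\hat w=w-\alpha-J_e$, the equations are
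\[
u'=3u^2-u^3+\hat v-\hat w-\sigma u,\qquad\hat v'=-\hat v-5u^2,\qquad\hat w'=u-r(\hat w+J).
\]
For $r=0$ there is a Hopf bifurcation at $\sigma=0$, with frequency $1$. Let $G(\lambda)=3-5/(1+\lambda)$. If the first harmonic of $u$ is $Ze^{it}$, then the mean of $u$ vanishes and its second harmonic is $\frac2{3i}G(2i)Z^2e^{2it}$, to second order. The normal form is thus
\[
2Z'=-\sigma Z+\Big(\frac4{3i}G(i)G(2i)-3\Big)|Z|^2Z+\cdots.
\]
Since $G(i)G(2i)=-4+6i$, the cubic coefficient has real part $5$. Hence there are hyperbolic periodic orbits, smooth in the small amplitude $A=|Z|$, with
\[
\sigma=5A^2+O(A^3),\qquad\ol{u^2}=2A^2+O(A^3),\qquad\ol{u^3}=O(A^3).
\]
Fix a small $\sigma_0>0$. At $\sigma_0$ we have $\ol{p(u)}=\ol{4u^2+3u^3}>0$ and $\partial_\sigma\ol{2u^2+u^3}>0$.

These properties persist for small $r>0$ and bounded $J$, since the orbit depends smoothly on $(\sigma,r,rJ)$. Averaging the three equations gives
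\[
(\sigma+1/r)\,\ol u=J-\ol{2u^2+u^3}.
\]
By the implicit function theorem, we can choose $J$ so that the right side vanishes at $\sigma_0$. Then $\sigma_0$ is a simple zero of $\ol u$.

Now let $\phi(\rho)=\frac12\sigma_0+\ve^2\rho^2$, which is positive. The variable $\ve\rho$ is slow, with derivative $\ve u$. Lemma \ref{avg} gives a hyperbolic periodic orbit on which $\ve\rho=\sqrt{\sigma_0/2}+O(\ve)$. On this orbit $\Gamma_0>0$ and $\Gamma_1=\ve\sqrt{2\sigma_0}\,\Gamma_0+O(\ve^2)>0$.

\medskip
(c) Start from $a=\beta=J=0$, $q=1$ and $\phi(\rho)=\mu(\rho^2-1)-r$. For $b=0$, the variable $\hat v$ decays and $I$ is constant. On $\hat v=0$, the system \eqref{ode} reduces to
\[
\rho''+\mu(\rho^2-1)\rho'+\rho+r\int_0^\rho\phi(\tau)\,d\tau=I.
\]
At $r=0$ this is the biased van der Pol equation. For small $\mu>0$ and $|I|\le\frac12$ it has an attracting hyperbolic cycle, smooth in $(\mu,I)$. As $\mu\to0$, the function $X=\rho-I$ on this cycle tends to $2\sqrt{1-I^2}\,\sin t$. Averaging the derivatives of $Xu^2+\frac23X^3$ and of $u^4$, we find
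\begin{align*}
\ol{u^3}&=2\mu\,\ol{X(\rho^2-1)u^2}=8\mu I(1-I^2)^2+O(\mu^2),\\
\ol{\rho u^3}&=-\mu\,\ol{(\rho^2-1)u^4}=2\mu+O(\mu^2)\qquad\text{at }I=0.
\end{align*}
The first expansion may be differentiated in $I$.

Fix a small $\mu>0$ and then a small $r>0$. At $I=0$ we have $\ol{u^3}=0$ by symmetry, while $\partial_I\ol{u^3}>0$ and $\ol{\rho u^3}>0$. For small $b>0$ the slow equation is $I'=-bru^3$. Lemma \ref{avg} gives an attracting hyperbolic periodic orbit with $\Gamma_1=6b\mu\,\ol{\rho u^3}>0$.

Finally, take $a=\beta>0$ and $J\ne0$ small enough to preserve these properties. Since $\ol{h(u)}=0$ on any periodic orbit of \eqref{ode}, we get $\Gamma_0=3b\,\ol{u^3}=3J\ne0$.
\end{proof}

For example, case (a) covers the sample values listed in \cite{Y1} if the input current $J_e=3.2$ is replaced by a value slightly above $5.4$, and if the parameter $c$, which is not specified there, is at most $0.047$.

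\medskip
\textbf{Conclusions}. For all parameter values, a spectral gap of order $k_2^{-2/3}$ synchronizes the memristive Hindmarsh-Rose equations whatever the shape of the cell, and a gap of order $k_2^{-1/2}$ is enough for a given shape. Under condition (H) neither exponent can be lowered. On a given domain, periodic firing amplifies a nonuniform flux at the rate $\Gamma_1\La^{-2}$, which competes with the forgetting rate $k_2$. In a large network, or in a cell with a small head on a thin neck, one compartment can keep a different flux forever at a much stronger coupling.

The lower bound on a fixed domain concerns the attractor. It does not assert that an individual solution remains nonconstant as $t\to\infty$. We have not determined the full set of parameters for which the lower bounds hold, nor whether $k_2^{1/2}\La_*$ has a limit on a fixed domain.

\begin{thebibliography}{99}

\bibitem{Chua} L. Chua, \emph{Memristor -- the missing circuit element}, IEEE Trans. Circuit Theory, \textbf{18} (1971), 507--519.

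\bibitem{CHS} E. Conway, D. Hoff and J. Smoller, \emph{Large time behavior of solutions of systems of nonlinear reaction-diffusion equations}, SIAM J. Appl. Math., \textbf{35} (1978), 1--16.

\bibitem{CF} F. Corinto and M. Forti, \emph{Complex dynamics in arrays of memristor oscillators via the flux-charge method}, IEEE Trans. Circuits Syst. I, \textbf{65} (2018), 1040--1050.

\bibitem{Dav} E.B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{FLA} B. Fiedler, S. Liebscher and J.C. Alexander, \emph{Generic Hopf bifurcation from lines of equilibria without parameters: I. Theory}, J. Differential Equations, \textbf{167} (2000), 16--35.

\bibitem{GS} T. Gallay and A. Scheel, \emph{Diffusive stability of oscillations in reaction-diffusion systems}, Trans. Amer. Math. Soc., \textbf{363} (2011), 2571--2598.

\bibitem{Hale} J.K. Hale, \emph{Large diffusivity and asymptotic behavior in parabolic systems}, J. Math. Anal. Appl., \textbf{118} (1986), 455--466.

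\bibitem{HV} J.K. Hale and J. Vegas, \emph{A nonlinear parabolic equation with varying domain}, Arch. Rational Mech. Anal., \textbf{86} (1984), 99--123.

\bibitem{Har} P. Hartman, \emph{Ordinary Differential Equations}, Wiley, New York, 1964.

\bibitem{HR} J.L. Hindmarsh and R.M. Rose, \emph{A model of neuronal bursting using three coupled first order differential equations}, Proc. Roy. Soc. London B, \textbf{221} (1984), 87--102.

\bibitem{HPS} M.W. Hirsch, C.C. Pugh and M. Shub, \emph{Invariant Manifolds}, Lecture Notes in Mathematics \textbf{583}, Springer, 1977.

\bibitem{Jar} P. Jaros \emph{et al}, \emph{Solitary states for coupled oscillators with inertia}, Chaos, \textbf{28} (2018), 011103.

\bibitem{MKS} A. Marciniak-Czochra, G. Karch and K. Suzuki, \emph{Instability of Turing patterns in reaction-diffusion-ODE systems}, J. Math. Biol., \textbf{74} (2017), 583--618.

\bibitem{Mor} Y. Morita, \emph{Reaction-diffusion systems in nonconvex domains: invariant manifold and reduced form}, J. Dynam. Differential Equations, \textbf{2} (1990), 69--115.

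\bibitem{RS} J. Rauch and J. Smoller, \emph{Qualitative theory of the FitzHugh-Nagumo equations}, Advances in Math., \textbf{27} (1978), 12--44.

\bibitem{SVM} J.A. Sanders, F. Verhulst and J. Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed., Springer, 2007.

\bibitem{SY} G.R. Sell and Y. You, \emph{Dynamics of Evolutionary Equations}, Springer, New York, 2002.

\bibitem{STN} E. Steur, I. Tyukin and H. Nijmeijer, \emph{Semi-passivity and synchronization of diffusively coupled neuronal oscillators}, Physica D, \textbf{238} (2009), 2119--2128.

\bibitem{Tian} J. Tian, \emph{Continuous data assimilation for memristive FitzHugh-Nagumo neural networks}, arXiv:2609.30480 (2026).

\bibitem{Y1} Y. You, \emph{Global dynamics of diffusive Hindmarsh-Rose equations with memristors}, arXiv:2208.06012 (2022).

\bibitem{Y2} Y. You, \emph{Exponential synchronization of memristive Hindmarsh-Rose neural networks}, arXiv:2209.01946 (2022).

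\bibitem{YT} Y. You and J. Tu, \emph{Dynamics and synchronization of weakly coupled memristive reaction-diffusion neural networks}, arXiv:2307.12207 (2023).

\end{thebibliography}

\end{document}
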